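# Threshold Policies for Sequential Fair Allocation beyond Independent Demands and Fixed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who visits locations one at a time, learns each demand on arrival, and rations a divisible resource under the Forward or Ex-Post max-min objective. Gao, Iravani and Sinclair (2026) proved that a threshold policy is optimal when the route is fixed and demands are independent and continuous. We first extend both of their threshold theorems to Markov demands with monotone likelihood ratio transitions, a class containing all independent positive demands. For Ex-Post on a fixed route, we give the optimal policy and value explicitly under any joint distribution. We then let the route adapt to observed demands, and show that the exact threshold structure can fail. Nevertheless, for Ex-Post with independent bounded demands, the threshold policy on the fixed route of *decreasing variance-to-mean ratio* is within $O(\log^3 L/L)$ of the jointly optimal adaptive policy at every capacity. Here $L$ is the total mean demand divided by the bound on a single demand. No deterministic rule that fixes the route from means and variances can guarantee $o(1/L)$, and the route of decreasing coefficient of variation can lose $\Omega(1/\sqrt L)$.

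*Key words:* Sequential Fair Allocation, Threshold Policies, Dynamic Routing, Correlated Demand, Nonprofit Operations

## 1. Introduction

A mobile pantry leaves its depot with a fixed load and discovers the need at each site only when it gets there. Food handed out cannot be recovered, and food held back cannot be returned to a site already served. An operator who cares about the worst-served site must decide both how much to hold back and where to go next.

Gao et al. (2026) give a simple answer to the first question: meet small demands and ration those above a threshold. Their theorems require a route fixed in advance and independent demands with continuous distributions on intervals. Yet needs at nearby sites often move together, requests come in whole units, and a driver may change course after an unexpectedly busy stop. For the second question they propose visiting sites in decreasing order of the coefficient of variation (CV), and they leave performance bounds for this order open. This leads to two research questions:

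> *For which demand processes does the threshold structure survive? How much does a threshold policy on a well-chosen fixed route lose against a planner who adapts both allocation and route?*

### 1.1. Main Contributions

**Structure of Optimal Allocation Policies.** On a fixed route, we prove the threshold structure under both objectives for every Markov demand chain with monotone likelihood ratio transitions (Theorems 1 and 2). No density, connected support or upper bound is needed. For Ex-Post, we solve the dynamic program under any joint distribution: the optimal policy allocates proportionally against a *reserve*, which is a weighted quantile of future demand. This gives the exact boundaries of the scarce and abundant capacity regimes (Corollary 1). Two examples show that stochastic monotonicity and affiliation are each too weak for a threshold.

**Threshold Policies against Dynamic Routing.** With dynamic routing, the threshold structure fails under both objectives, even for independent demands (Example 3). Our principal result is that, for Ex-Post with independent bounded demands, little is lost by keeping it. The threshold policy on the route of decreasing variance-to-mean ratio (VMR) is within $O(\log^3 L/L)$ of the joint optimum, for any number of nodes and any capacity (Theorem 3).

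**Choice of Routing Index.** In the same setting, this rate is optimal up to logarithms among deterministic rules that fix the route from means and variances. The decreasing-CV route can lose $\Omega(1/\sqrt L)$ under every allocation policy (Theorem 4).

**Paper Organization.** Section 2 sets up the model. Sections 3 and 4 treat static and dynamic routing, and Section 5 concludes. Full proofs are in the appendices.

### 1.2. Related Work

**Stochastic Fair Resource Allocation.** Lien et al. (2014) introduced the problem, described optimal allocations for independent demands, and established the CV order in special two-node cases. Ma et al. (2023) proved a two-threshold structure for a shortfall objective. Manshadi et al. (2023) allow arbitrary correlation and prove worst-case guarantees for Projected Proportional Allocation (PPA). Salamat et al. (2026) study strategic reporting of independent demands on a fixed route. The closest work is Gao et al. (2026), whose Theorems 1 and 2 we strengthen. Their CV theorems concern two nodes under PPA, so they do not conflict with our lower bound.

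**Techniques.** Lemma 1 is the classical single-crossing argument of Karlin and Rubin (1956); see also Athey (2002). Describing a monotone control through a process that does not depend on the initial state is in the spirit of Bank and El Karoui (2004). Our routing proof uses the replacement method of Lindeberg (1922) and the greedy solution of the fractional knapsack problem. It also alternates Gaussian convolution with truncation, as in work on inverse first-passage problems (Ekström and Janson 2016) and on particle systems with selection (De Masi et al. 2019).

## 2. Model and Preliminaries

**Technical Notation.** We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $a^\pm=\max\{\pm a,0\}$. A prime on a value function denotes its right derivative in capacity. The letter $G$ denotes a standard normal variable independent of everything else, with density $\phi$ and upper tail $\bar\Phi$.

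### 2.1. Problem Set-up

**Model Primitives.** A truck with capacity $c$ visits $N$ nodes whose positive demands have a known distribution. At stage $n$ it observes a demand $d_n$, chooses a fill rate $b_n\in[0,1]$, and delivers $\pi_n=b_nd_n$ from its remaining capacity. A routing policy is *static* if the order is fixed beforehand and *dynamic* if it may depend on observations.

On a static route we number the nodes in visiting order. We write $D_n$ for the random demand, $S_n=D_n+\dots+D_N$, and $\mathbb E_n$ for expectation given $d_1,\dots,d_n$.

**Definition 1 (Monotone Demand Chain).** The demands form a *monotone chain* if they are a Markov chain on state spaces $\mathcal X_n\subseteq(0,\infty)$ whose transition laws satisfy
$$P_n(A\mid d)\,P_n(B\mid d')\ \ge\ P_n(B\mid d)\,P_n(A\mid d') \tag{1}$$
for all $d<d'$ in $\mathcal X_n$ and all Borel sets $A,B$ with $A$ entirely below $B$.

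This is the monotone likelihood ratio property, stated without densities. Independent demands satisfy it with equality. It also holds when log-demand is a first-order Gaussian autoregression with nonnegative coefficients. Taking complementary half-lines in (1) shows that $P_n(\cdot\mid d)$ is stochastically increasing in $d$.

### 2.2. Dynamic Programming Formulations

We suppress the dependence of value functions on observed demands when no confusion arises.

**Forward.** This objective compares the current fill rate with the value at the next stage. On a static route,
$$Z_N(c)=1\wedge \frac c{d_N},\qquad Z_n(c)=\max_{0\le b\le 1\wedge c/d_n}\mathbb E_n\big[b\wedge Z_{n+1}(c-bd_n)\big]. \tag{2}$$
For a Markov chain we write $Z_n(c,d_n)$.

**Ex-Post.** This objective is $\mathbb E[\min_n b_n]$. Let $\beta\in(0,1]$ be the smallest fill rate so far, initially $1$. Rates above $\beta$ only waste capacity, so on a static route
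$$W_N(c,\beta)=\beta\wedge \frac c{d_N},\qquad W_n(c,\beta)=\max_{0\le b\le \beta\wedge c/d_n}\mathbb E_n\big[W_{n+1}(c-bd_n,b)\big]. \tag{3}$$

For independent demands and dynamic routing, let $v_{\mathcal S}(x)$ be the optimal Ex-Post value with unvisited set $\mathcal S$, capacity $x\ge0$ and $\beta=1$. By scaling, the value for general $\beta$ is $\beta v_{\mathcal S}(x/\beta)$. We have $v_\emptyset=1$, and $v_{\mathcal S}(0)=0$ for $\mathcal S\neq\emptyset$. For $x>0$, substituting $b=x/z$ gives
$$v_{\mathcal S}(x)=\max_{i\in\mathcal S}\ \mathbb E\Big[\sup_{z\ge \max\{x,D_i\}}\frac xz\,v_{\mathcal S\setminus\{i\}}(z-D_i)\Big]. \tag{4}$$
The joint optimum is $W_0^*(c)=v_{[N]}(c)$.

### 2.3. Dynamic Programming Properties

Both lemmas below assume a monotone demand chain and are proved in Appendix A. A subset of $\mathcal X_{n+1}$ is a *lower set* if it contains every state below any of its members.

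**Lemma 1 (Single Crossing).** *Let $\psi$ be a bounded function such that $\{\psi\ge0\}$ is a lower set, and let $d\le d'$. If $\mathbb E[\psi(D_{n+1})\mid D_n=d']\ge0$, then $\mathbb E[\psi(D_{n+1})\mid D_n=d]\ge0$.*

**Lemma 2 (Monotonicity and Concavity).** *The function $Z_n(c,d)$ is nonincreasing in $d$. It is continuous, concave and nondecreasing in $c$, vanishes at $c=0$, and tends to $1$ as $c\to\infty$.*

## 3. Optimal Allocation Policy under Dependent Demands

The route is static throughout this section. Proofs are in Appendix B.

### 3.1. Forward Objective

Let $b_n^z(c,d)$ be the largest optimal fill rate in (2). We show that every level of this rate has its own demand threshold.

**Theorem 1 (Threshold Policy under Forward).** *Suppose the demands form a monotone chain. Let $n<N$, $c>0$ and $b\in(0,1]$, and put $y=c-bd$. Then $b^z_n(c,d)\ge b$ if and only if $y>0$ and, given $D_n=d$,*
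$$\mathbb P\big(Z_{n+1}(y,D_{n+1})\ge b\big)\ \ge\ d\;\mathbb E\big[Z'_{n+1}(y,D_{n+1})\,\mathbf 1\{Z_{n+1}(y,D_{n+1})<b\}\big]. \tag{5}$$
*Moreover, $b_n^z(c,d)$ is nonincreasing in $d$ and nondecreasing in $c$. In particular, there is a threshold $t_n(c)\in[0,c]$ such that full service is optimal for $d<t_n(c)$ and strictly suboptimal for $d>t_n(c)$.*

At the last stage the threshold is $t_N(c)=c$.

### 3.2. Ex-Post Objective

We define *reserves* $r_n$ and *weights* $\lambda_n$ backward from $r_N=0$ and $\lambda_N=1/D_N$. For $n<N$, let
$$\Psi_n(r)=\mathbb E_n\big[\lambda_{n+1}S_n\mathbf 1\{S_{n+1}>r\}\big],\qquad r_n=\min\{r\ge0:\Psi_n(r)\le1\},$$
$$\lambda_n=\lambda_{n+1}\big(\mathbf 1\{S_{n+1}>r_n\}+\theta_n\mathbf 1\{S_{n+1}=r_n\}\big),$$
where $\theta_n\in[0,1]$ is chosen so that
$$\mathbb E_n[\lambda_nS_n]=1. \tag{6}$$
Both $r_n$ and $\theta_n$ are functions of $d_1,\dots,d_n$. Neither depends on capacity or on earlier allocations.

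**Theorem 2 (Threshold Policy under Ex-Post).** *Fix a static route, a stage $n$, a capacity $c>0$ and $\beta\in(0,1]$.*

*(a) For any joint distribution of positive demands, the reserves and weights are well defined, and*
$$\pi_n^{*}=\beta d_n\ \wedge\ \frac{d_n}{d_n+r_n}\,c,\qquad\quad W_n(c,\beta)=\mathbb E_n\big[\lambda_n\,(c\wedge\beta S_n)\big], \tag{7}$$
*where $\pi_n^*$ is the largest optimal allocation in (3).*

*(b) If the demands form a monotone chain, then $r_n$ is a nondecreasing function of $d_n$ alone. Allocating $\beta d_n$ is therefore optimal below, and strictly suboptimal above, the threshold*
$$t_n(c,\beta)=\sup\{d\in\mathcal X_n:\ d+r_n(d)\le c/\beta\},\qquad \sup\emptyset=0.$$

**Remark 1.** For independent demands, the maximands in (2) and (3) are jointly continuous in $(b,d_n)$. Optimality then passes to limits, so a demand equal to the threshold belongs to the lower regime, as in Gao et al. (2026).

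The policy in (7) is PPA capped at $\beta$, with mean future demand replaced by the reserve. The value also has a simple meaning. By (6), it is the expected hindsight optimum $1\wedge c/S_1$ after the demand distribution is reweighted by $\lambda_1S_1$. One reweighting serves all capacities.

**Corollary 1 (Exact Capacity Regimes).** *Let demands be independent and atomless with supports $[d_i^{\min},d_i^{\max}]\subset(0,\infty)$, and let $n<N$. Under Ex-Post, keeping the rate $\beta$ is optimal*

- *for every $d_n$ if and only if $c\ge\beta\,(d_n^{\max}+r_n(d_n^{\max}))$;*
- *for no $d_n$ if and only if $c<\beta\,(d_n^{\min}+r_n(d_n^{\min}))$.*

*Moreover, $\sum_{i>n}d_i^{\min}<r_n(d)<\sum_{i>n}d_i^{\max}$.*

Both regimes are thus strictly larger than those identified by Gao et al. (2026, Theorem 2).

**Remark 2.** For independent integer demands at most $\bar d$, one scan of the array $\mathbb E[\lambda_{n+1}\mathbf 1\{S_{n+1}=s\}]$, $s\le N\bar d$, gives $r_n(d)$, $\theta_n(d)$ and the contribution of $d$ to the next array. The exact policy for all capacities therefore takes $O(N^2\bar d^{\,2})$ arithmetic operations.

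### 3.3. Weaker Forms of Positive Dependence

Neither part of Definition 1 can simply be dropped. In both examples below, all uncertainty is resolved at node 2, so both objectives maximize $\mathbb E_1[b\wedge (c-bd_1)/S_2]$ at node 1. Full service is optimal exactly when the left derivative at $b=1$ is nonnegative, that is, when, given $d_1$,
$$\mathbb P(S_2\le c-d_1)\ \ge\ d_1\,\mathbb E\big[\mathbf 1\{S_2>c-d_1\}/S_2\big].$$

**Example 1 (Stochastically Increasing Chain).** Let $N=2$, $c=4$ and $D_1\in\{2,3\}$. Given either value, $D_2=1$ with probability $1/3$. Otherwise $D_2=3$ if $D_1=2$, and $D_2=9$ if $D_1=3$. The demand $2$ is rationed because $1/3<4/9$. The larger demand $3$ is met because $1/3>2/9$.

**Example 2 (Affiliated Demands).** Let $N=3$ and $c=12$. Let $(D_1,D_3)$ be uniform on $\{(4,1),(5,6)\}$. Independently, let $D_2$ equal $1$ with probability $2/7$ and $8$ otherwise. The joint mass function is log-supermodular, but the sequence is not Markov. The demand $4$ is rationed because $2/7<20/63$. The demand $5$ is met because $2/7>25/98$.

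## 4. Threshold Policies under Joint Allocation and Routing

Demands are independent in this section, with means $\mu_i$ and variances $\nu_i$. Proofs are in Appendix C.

### 4.1. Exact Threshold Structure

When the route can change, the demands that are met in full need not form a lower set.

**Example 3 (No Threshold under Dynamic Routing).** The truck is at its first node with $c=11/2$. Two nodes remain: $A$ has demand uniform on $\{1,3\}$, and $B$ has demand uniform on $\{1,2\}$. For remaining capacity $y$, write $\langle s\rangle=1\wedge y/s$. With two nodes and $\beta=1$ the objectives coincide, and Theorem 2 gives the following values.

| Next node | Low demand observed | High demand observed |
|---|---|---|
| $A$ | $\frac14\langle2\rangle+\frac34\langle3\rangle$ | $\langle5\rangle$ |
| $B$ | $\frac13\langle2\rangle+\frac23\langle4\rangle$ | $\frac16\langle3\rangle+\frac56\langle5\rangle$ |

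If $d_1=7/4$, full service yields $7/8$ on either route. Rationing and then visiting $B$ does better. It yields $121/138$ under Ex-Post at $b=22/23$, and $329/372$ under Forward at $b=30/31$.

If $d_1=5/2$ and $A$ is next, full service is uniquely optimal under both objectives and yields $4/5$. If $B$ is next, the optimum is $121/156$ under Ex-Post, at $b=11/13$, and $163/204$ under Forward, at $b=15/17$. Both are below $4/5$.

Thus, under each objective, the smaller demand must be rationed and the larger one must be met.

The exact structure does survive when nodes differ only by a shift.

**Proposition 1 (Shifted Demands).** *Suppose $D_i=\Delta_i+\xi_i$ with constants $\Delta_i$ and i.i.d. $\xi_i$. For every $N$ and $c$, the policy (7) on the static route of increasing $\Delta_i$ attains $W_0^*(c)$.*

### 4.2. Decreasing Variance-to-Mean Ratio (VMR)

Suppose that all demands lie in $(0,\bar d]$, and put $L=\sum_i\mu_i/\bar d$. When the means are comparable to $\bar d$, the quantity $L$ is of order $N$. Let $W_0^{\rm VMR}(c)$ be the Ex-Post value of the threshold policy (7) on the static route of decreasing $\nu_i/\mu_i$, with ties broken arbitrarily.

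**Theorem 3 (Near-Optimality of a Static Threshold Policy).** *There is an absolute constant $C$ such that, for all independent demands in $(0,\bar d]$ with $L\ge2$ and all $c>0$,*
$$0\ \le\ W_0^*(c)-W_0^{\rm VMR}(c)\ \le\ C\,\frac{\log^3L}{L}.$$

*Proof sketch.* Lowering the fill rate releases capacity in proportion to the demand still to come. A planner therefore wants as much remaining mean as possible for a given remaining variance. The VMR order achieves this at each of its stages, against every set that a dynamic policy could leave unvisited.

We cut the VMR route into blocks with variance of order $\log L$, in units where $\bar d=1$, and solve a Gaussian version of the recursion behind Theorem 2. The key estimate is that after $k$ blocks, the second derivative of the Gaussian value function varies over unit distances by at most $O(k^{-1}\log L)$ times its first derivative, up to a negligible term. Replacing a Gaussian block by true demands is then worth only $O(k^{-1}\log^2L)$ units of capacity. Summing over $k$ traps both values between two translates of one $(1/L)$-Lipschitz function, a distance $O(\log^3L)$ apart. ∎

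The next theorem shows that the choice of index matters and that the rate is nearly the best possible for rules of this kind.

**Theorem 4 (Limits of Routing Indices).** *There is an absolute constant $c_0>0$ such that the following hold for Ex-Post with independent two-point demands.*

*(a) There are instances with $L$ arbitrarily large on which the decreasing-CV route, under every allocation policy, has value at most $W_0^*(c)-c_0/\sqrt L$.*

*(b) Consider any deterministic rule that selects a static route from the means, the variances, $\bar d$ and $c$. There are instances with $L$ arbitrarily large on which its route, under every allocation policy, has value at most $W_0^*(c)-c_0/L$.*

Part (a) applies in particular to the PPA-deCV heuristic of Gao et al. (2026). The CV ignores scale, so it can schedule many small nodes first even though their total demand is almost certain.

## 5. Conclusion

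On a static route, threshold policies are optimal for every monotone demand chain under both objectives, and the Ex-Post thresholds are given by weighted quantiles. Dynamic routing breaks the exact structure. For Ex-Post with independent bounded demands, however, it gains only $O(\log^3L/L)$ over a threshold policy on the decreasing-VMR route.

We have not optimized the constant in Theorem 3, so that bound speaks to large systems. It remains open whether the logarithms can be removed and whether an analogous routing theorem holds for Forward.

## Appendix A. Proofs of the Basic Properties in Section 2.3

**Proof of Lemma 1.** Assume $d<d'$, and write $\mathbb E$ and $\mathbb E'$ for the two conditional expectations. Apply (1) with $A=\{\psi>s\}$ and $B=\{\psi<-u\}$, and integrate over $s,u>0$. This gives
$$\mathbb E[\psi^+]\,\mathbb E'[\psi^-]\ \ge\ \mathbb E[\psi^-]\,\mathbb E'[\psi^+]\ \ge\ \mathbb E[\psi^-]\,\mathbb E'[\psi^-].$$
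If $\mathbb E'[\psi^-]>0$, the claim follows. Otherwise $P_n(\psi<0\mid d')=0$. Then (1) with $A=\{\psi\ge0\}$ and $B=\{\psi<0\}$ gives $P_n(\psi<0\mid d)=0$. ∎

**Proof of Lemma 2.** All claims hold at $n=N$. Suppose they hold at $n+1$.

The maximand in (2) is jointly concave in $(b,c)$ on a convex feasible set, so $Z_n$ is concave in $c$. Raising $c$ or lowering $d$ enlarges the feasible set and raises the integrand. Lowering $d$ also makes $D_{n+1}$ stochastically smaller. This proves both monotonicity claims.

The bound $0\le Z_n\le c/d$ gives the value and continuity at zero. Finally, $Z_n(c,d)\ge\mathbb E_n[Z_{n+1}(c-d,D_{n+1})]$ for $c\ge d$, and the right side tends to $1$. ∎

## Appendix B. Proofs of the Threshold Structure in Section 3

**Proof of Theorem 1.** Let $H(b)$ be the maximand in (2). By Lemma 2, $H$ is concave, positive for small $b>0$, and zero if $bd=c$. Hence $b^z_n(c,d)\ge b$ exactly when $y>0$ and the left derivative of $H$ at $b$ is nonnegative.

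For a next demand $e$, the left derivative of the integrand is
$$\psi_{y,d}(e)=\begin{cases}1,& Z_{n+1}(y,e)\ge b,\\ -d\,Z'_{n+1}(y,e),& Z_{n+1}(y,e)<b.\end{cases}$$
Since $Z_{n+1}'(y,e)\le1/y$, the left difference quotients are bounded, and we may differentiate under the expectation. This proves (5).

In the second case above, $Z_{n+1}'(y,e)>0$, because $Z_{n+1}(\cdot,e)$ is concave, tends to $1$, and is below $1$ at $y$. Thus $\{\psi_{y,d}\ge0\}=\{e:Z_{n+1}(y,e)\ge b\}$, which is a lower set by Lemma 2. The same lemma shows that $\psi_{y,d}$ is pointwise nondecreasing in $y$ and nonincreasing in $d$.

Now suppose $b_n^z(c',d')\ge b$, with $c\ge c'$ and $d\le d'$, and put $y'=c'-bd'\le y$. Then
$$\mathbb E[\psi_{y,d}(D_{n+1})\mid D_n=d]\ \ge\ \mathbb E[\psi_{y',d'}(D_{n+1})\mid D_n=d]\ \ge\ 0,$$
where the second inequality is Lemma 1. Hence $b_n^z(c,d)\ge b$, which proves monotonicity. The threshold is $t_n(c)=\sup\{d:b_n^z(c,d)=1\}$, with $\sup\emptyset=0$. ∎

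**Proof of Theorem 2.** *(a)* We use backward induction.

**Base Case.** At $n=N$, both (6) and (7) are immediate.

**Step Case.** By the induction hypothesis, $\mathbb E_n[\lambda_{n+1}S_{n+1}]=1$. Hence $\Psi_n(r)\le1+d_n/r$ for $r>0$, while $\Psi_n(0)=1+d_n\mathbb E_n[\lambda_{n+1}]\in(1,\infty]$. The function $\Psi_n$ is nonincreasing and right-continuous, and tends to zero. Therefore $r_n\in(0,\infty)$ exists and $\Psi_n(r_n)\le1\le\Psi_n(r_n-)$. The choice
$$\theta_n=\frac{1-\Psi_n(r_n)}{\Psi_n(r_n-)-\Psi_n(r_n)},\qquad\text{with }0/0=0,$$
gives (6).

Let $H(b)$ be the maximand in (3). For every feasible $b$,
$$\begin{aligned}H(b)&=\mathbb E_n\big[\lambda_{n+1}\big((c-bd_n)\wedge bS_{n+1}\big)\big]=b-\mathbb E_n\big[\lambda_{n+1}(bS_n-c)^+\big]\\ &\overset{(i)}\le b-\mathbb E_n\big[\lambda_n(bS_n-c)^+\big]\overset{(ii)}=\mathbb E_n\big[\lambda_n(c\wedge bS_n)\big]\overset{(iii)}\le\mathbb E_n\big[\lambda_n(c\wedge\beta S_n)\big].\end{aligned}$$
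Here $(i)$ uses $\lambda_n\le\lambda_{n+1}$, $(ii)$ uses (6), and $(iii)$ uses $b\le\beta$.

Take $b^*=\beta\wedge c/(d_n+r_n)$. If $b^*S_n>c$, then $S_{n+1}>r_n$ and $\lambda_n=\lambda_{n+1}$, so $(i)$ is tight. Inequality $(iii)$ is tight if $b^*=\beta$. If $b^*<\beta$, then $\lambda_n>0$ implies $S_{n+1}\ge r_n$ and hence $b^*S_n\ge c$, so $(iii)$ is again tight. Thus $b^*$ is optimal and the value formula holds.

At any feasible $b>b^*$ we have $0\le c/b-d_n<r_n$. The left derivative of $H$ there is $1-\Psi_n(c/b-d_n)<0$, so $b$ is not optimal.

*(b)* By the Markov property and backward induction, $r_n$ and $\theta_n$ depend only on $d_n$. For $x,y>0$ and $D_n=d$, let $w_n(x,d)=W_n(x,1)$ and, for $n<N$,
$$\bar w_n(y,d)=\mathbb E_n[w_{n+1}(y,D_{n+1})]=\mathbb E_n[\lambda_{n+1}(y\wedge S_{n+1})].$$
These functions are positive, concave and nondecreasing in capacity. Their logarithmic derivatives $\omega_n=w_n'/w_n$ and $\bar\omega_n=\bar w_n'/\bar w_n$ are therefore nonincreasing in capacity. Set $\bar\omega_n(y,d)=\infty$ for $y\le0$.

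Since $\bar w_n'(y,d)=\mathbb E_n[\lambda_{n+1}\mathbf 1\{S_{n+1}>y\}]$, we have $\Psi_n(y)-1=(y+d)\bar w_n'-\bar w_n$. Hence, for $y>0$,
$$y\ge r_n(d)\iff(y+d)\,\bar\omega_n(y,d)\le1. \tag{8}$$
By part (a), $w_n(x,d)$ is proportional to $x$ for $x\le d+r_n(d)$, and equals $\bar w_n(x-d,d)$ for $x\ge d+r_n(d)$. With (8), this gives
$$\omega_n(x,d)=\frac1x\wedge\bar\omega_n(x-d,d). \tag{9}$$

We claim that $\omega_n$ and $\bar\omega_n$ are nondecreasing in $d$. This holds for $\omega_N(x,d)=\mathbf 1\{x<d\}/x$. Suppose it holds for $\omega_{n+1}$, fix $d<d'$ and $y>0$, and define the bounded function
$$\psi(e)=w_{n+1}(y,e)\,\big(\bar\omega_n(y,d')-\omega_{n+1}(y,e)\big).$$
Its mean given $D_n=d'$ is zero, and $\{\psi\ge0\}$ is a lower set. By Lemma 1, its mean given $D_n=d$ is nonnegative, which says that $\bar\omega_n(y,d)\le\bar\omega_n(y,d')$. Equation (9) then gives the claim for $\omega_n$.

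Finally, (8) and the claim show that $y\ge r_n(d')$ implies $y\ge r_n(d)$. So $r_n$ is nondecreasing, and the threshold follows from (7). ∎

**Proof of Corollary 1.** By Theorem 2, keeping $\beta$ is optimal exactly when $\beta(d+r_n(d))\le c$, and the left side increases with $d$. This gives both regimes. Since $S_{n+1}$ is atomless, $\Psi_n$ is continuous. It exceeds $1$ at $\sum_{i>n}d_i^{\min}$ and vanishes at $\sum_{i>n}d_i^{\max}$, so $r_n$ lies strictly between these points. ∎

## Appendix C. Proofs of the Routing Results in Section 4

**Proof of Proposition 1.** Take any dynamic policy. Capping each rate at the running minimum preserves its value, so assume $b_1\ge\dots\ge b_N$ on every path. The noise terms, listed in visiting order, are i.i.d. whatever the routing decisions are.

A planner on the increasing-$\Delta$ route can therefore feed the observed noise terms to the dynamic policy and copy its fill rates. This pairs the largest rates with the smallest shifts. By the rearrangement inequality it consumes no more capacity on any path, and it has the same value. The policy (7) does at least as well on that route. ∎

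### C.1. Proof of Theorem 3

Scale so that $\bar d=1$. Then $\sum_i\mu_i=L$, $\nu_i\le\mu_i\le1$ and $|D_i-\mu_i|\le1$. Put
$$h=2\log L>1,\qquad\zeta=1/L=e^{-h/2}.$$
The letter $C$ denotes absolute constants. Number the nodes in VMR order and let $\mathcal T_n=\{n,\dots,N\}$. Write $\mu(\mathcal S)$ and $\nu(\mathcal S)$ for the total mean and variance of a set, and let $V=\nu([N])$.

Let $u_n(x)$ be the optimal value of the static route $n,\dots,N$ with capacity $x$, before $D_n$ is observed. Set $u_n(x)=0$ for $x<0$. By Theorem 2, $W_0^{\rm VMR}=u_1$. Serving node $n$ in full when possible, and scaling a policy down, give respectively
$$u_n(x)\ge\mathbb E[u_{n+1}(x-D_n)]\quad(n<N),\qquad u_n(x)\ge\frac xz\,u_n(z)\quad(0\le x<z). \tag{10}$$
If $\nu(\mathcal T_n)\le3h$, Bernstein's inequality gives $\mathbb P(S_n>\mu(\mathcal T_n)+2h)\le e^{-6h/11}\le\zeta$. A constant fill rate then shows that
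$$u_n(x)\ \ge\ \Big(1\wedge\frac{x}{\mu(\mathcal T_n)+2h}\Big)-\zeta. \tag{11}$$

Suppose first that $V<h$. The hindsight bound gives
$$W_0^*(c)\le\mathbb E[1\wedge c/S_1]\le(1\wedge c/L)+\mathbb E|S_1-L|/L\le(1\wedge c/L)+\sqrt h/L,$$
and the theorem follows from (11). From now on, $V\ge h$.

**Step 1: Blocks.** Scan the route backward, closing a block as soon as its variance reaches $h$. Add any leftover nodes at the front to the last closed block. This gives tails $\mathcal T_{n_1}\subset\dots\subset\mathcal T_{n_K}=[N]$. Set $\tau_0=0$, $m_0=1$ and
$$\tau_k=\nu(\mathcal T_{n_k}),\quad m_k=1+\mu(\mathcal T_{n_k}),\quad h_k=\tau_k-\tau_{k-1}\in[h,3h],\quad a_k=m_k-m_{k-1}.$$
Note that $m_k\ge\tau_k\ge kh$ and $K\le L$. For $k\ge1$, the VMR order gives
$$\frac{a_k}{m_k}\le\frac{h_k}{\tau_k}\le\frac3k,\qquad\text{and}\qquad\nu(\mathcal S)\le\tau_k\ \Longrightarrow\ 1+\mu(\mathcal S)\le m_k. \tag{12}$$
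The first statement holds because block $k$ has the largest variance-to-mean ratio among blocks $1,\dots,k$. For the second, let $\kappa=\nu_{n_k}/\mu_{n_k}$, which is positive because $\tau_k>0$. The terms $\kappa\mu_i-\nu_i$ are nonnegative on $\mathcal T_{n_k}$ and nonpositive elsewhere. Hence $\kappa\mu(\mathcal S)-\nu(\mathcal S)\le\kappa\mu(\mathcal T_{n_k})-\tau_k$ for every $\mathcal S$.

**Step 2: A Gaussian benchmark.** Start from $X_0=1$ and $p_0=1$. For $1\le k\le K$, let
$$Y_k=X_{k-1}+a_k+\sqrt{h_k}\,G,$$
with a fresh $G$. Choose $\rho_k>0$ such that $\mathbb E[Y_k\mathbf 1\{Y_k>\rho_k\}]=\mathbb E[X_{k-1}]$. This is possible by continuity, since $\mathbb E[Y_k^+]>\mathbb E[X_{k-1}]>0$.

Let $X_k$ and $\tilde X_k$ have the laws of $Y_k$ conditioned on $Y_k>\rho_k$ and on $Y_k\le\rho_k$, respectively. Put $q_k=\mathbb P(Y_k\le\rho_k)\in(0,1)$ and $p_k=(1-q_k)p_{k-1}$. By induction, $p_k\mathbb E[X_k]=1$ and $\mathbb E[X_k]\ge m_k$, so $p_k\le1/m_k$.

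For $x\in\mathbb R$, define
$$f_k(x)=1-p_k\,\mathbb E(X_k-x)^+,\qquad g_k(x)=1-p_{k-1}\,\mathbb E(Y_k-x)^+=\mathbb E f_{k-1}\big(x-a_k-\sqrt{h_k}\,G\big).$$
Thus $f_0(x)=1\wedge x$, and each $f_k$ is concave, nondecreasing, $p_k$-Lipschitz and at most $1\wedge p_kx$. For $k\ge1$, the definitions give
$$f_k\ge g_k,\qquad f_k=g_k\ \text{ on }[\rho_k,\infty),\qquad f_k(x)=p_kx\ \text{ on }(-\infty,\rho_k]. \tag{13}$$
Since $g_k'(\rho_k)=p_k$, the function $f_k$ is continuously differentiable, and $f_k''=g_k''\mathbf 1_{[\rho_k,\infty)}$ is a version of its second derivative.

**Lemma 3 (Regularity).** *Let $1\le k\le K$ and $A_k=f_k'+\zeta$. For all real $x$ and $u$,*
$$A_k(x+u)\le e^{2|u|}A_k(x),\qquad|f_k''(x+u)-f_k''(x)|\le C\,\frac hk\,e^{3|u|}A_k(x).$$

*Proof.* For every real $z$,
$$\phi(z)\le2\sqrt h\,(\bar\Phi(z)+\zeta),\qquad|\phi'(z)|\le2h\,(\bar\Phi(z)+\zeta).$$
For $z\le0$ this follows from $\bar\Phi(z)\ge1/2$. For $0\le z\le\sqrt h$ it follows from the Mills ratio bound $\phi(z)\le(1+z)\bar\Phi(z)$. For $z\ge\sqrt h$ it follows because $\phi(z)$ and $z\phi(z)$ are decreasing and $\phi(\sqrt h)\le\zeta$.

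Let $U$ be the sum of a Gaussian of variance at least $jh$, where $j\ge1$, and an independent variable. Conditioning on the latter shows that the density $\gamma_U$ satisfies
$$\gamma_U(x)\le2\big(\mathbb P(U>x)+\zeta\big),\qquad|\gamma_U'(x)|\le\frac2j\big(\mathbb P(U>x)+\zeta\big). \tag{14}$$
Now $g_k'(x)=p_{k-1}\mathbb P(Y_k>x)$ and $g_k''=-p_{k-1}\gamma_{Y_k}$. Hence $|f_k''|\le2A_k$. This proves the first claim, and also the second for $k<28$. Assume $k\ge28$ from here on.

*Bounding the truncated mass.* For $j<k$, let $G_{j,k}$ be an independent Gaussian with mean $m_k-m_j$ and variance $\tau_k-\tau_j$. In the usual stochastic order, $\tilde X_j\preceq Y_j\preceq X_j$. Iterating gives
$$\tilde X_j+G_{j,k}\ \preceq\ X_j+G_{j,k}\ \preceq\ Y_k. \tag{15}$$
Iterating from $X_0$ shows likewise that each $Y_j$ can be coupled to satisfy $Y_j\ge m_j+\sqrt{\tau_j}\,G'$ with $G'$ standard normal. By the choice of $\rho_j$ and the Cauchy–Schwarz inequality,
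$$a_j=\mathbb E[Y_j\mathbf 1\{Y_j\le\rho_j\}]\ \ge\ q_jm_j-\sqrt{\tau_jq_j}\ \ge\ \frac{q_jm_j}2-\frac{\tau_j}{2m_j}.$$
With (12), we get $q_j\le2a_j/m_j+\tau_j/m_j^2\le7/j$. Put $i=\lceil k/2\rceil$. For $i<j\le k$ we then have $q_j\le14/k\le1/2$, and consequently $p_i\le e^{14}p_k$.

*Bounding the third derivative.* The law of $Y_j$ is the mixture of the laws of $X_j$ and $\tilde X_j$ with weights $1-q_j$ and $q_j$. Telescoping this identity gives
$$p_{k-1}\gamma_{Y_k}=p_i\,\gamma_{X_i+G_{i,k}}-\sum_{j=i+1}^{k-1}p_{j-1}q_j\,\gamma_{\tilde X_j+G_{j,k}}.$$
Differentiate, and apply (14) and (15). Since $\log k\le h$,
$$|g_k'''(x)|\le\Big(\frac{2p_i}{k-i}+\sum_{j=i+1}^{k-1}\frac{2p_{j-1}q_j}{k-j}\Big)\big(\mathbb P(Y_k>x)+\zeta\big)\le C\,\frac hk\,\big(g_k'(x)+\zeta\big). \tag{16}$$

*Bounding the jump at $\rho_k$.* The integral of $|g_k''|$ over $[\rho_k-1,\rho_k]$ is at most $p_{k-1}q_k\le14p_k/k$. So $|g_k''|\le14p_k/k$ at some point of this interval. Since $g_k'\le p_{k-1}\le2p_k$, the bound (16) gives $|g_k''(\rho_k)|\le C(h/k)A_k(\rho_k)$.

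Between $x$ and $x+u$, the function $f_k''$ changes only through this jump and through $g_k'''$ on $[\rho_k,\infty)$. By (16) and the first claim, the total change is at most $C(h/k)(1+|u|)e^{2|u|}A_k(x)$. ∎

**Step 3: Replacing one node.** For $0\le t\le V+3h$, let $k(t)$ be the largest $k\le K$ with $\tau_k\le t$. Then $t-\tau_{k(t)}\le3h$. With $k=k(t)$, define
$$F_t(s)=\mathbb E f_k\big(m_k+s-\sqrt{t-\tau_k}\,G\big).$$
Here $t$ plays the role of remaining variance, and $s$ of capacity in excess of remaining mean demand. Using $g_k\le f_k$ at each block boundary crossed, we obtain
$$\mathbb E F_t(s-\sqrt\nu\,G)\le F_{t+\nu}(s)\qquad(0\le t\le t+\nu\le V+3h). \tag{17}$$
Equality holds if $k(t+\nu)=k(t)$. If instead $t+\nu=\tau_k$ with $k=k(t)+1$, the left side equals $g_k(m_k+s)$.

For $t\ge h$, let $\delta(t)=3h+C_0h^2\log(t/h)$, where $C_0$ is a sufficiently large absolute constant.

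**Lemma 4 (Replacement).** *Let $i\in[N]$ and $\tau_1\le t\le V+3h-\nu_i$, and put $\eta=\delta(t+\nu_i)-\delta(t)$. Let $\xi,\xi'$ be $D_i-\mu_i$ and $\sqrt{\nu_i}\,G$, in either order. Then, for all real $s$,*
$$\mathbb E F_t(s-\xi')\ \ge\ \mathbb E F_t(s-\xi-\eta)-\zeta\eta.$$

*Proof.* Let $k=k(t)\ge1$. Since $F_t$ is an average of translates of $f_k$, it suffices to prove the inequality for $f_k$ at every point $x$.

Both variables have mean zero and variance $\nu_i\le1$, and both satisfy $\mathbb E[\xi^2e^{3|\xi|}]\le C\nu_i$. Taylor's formula with integral remainder and Lemma 3 give
$$|\mathbb E f_k(x-\xi)-\mathbb E f_k(x-\xi')|\ \le\ C\,\frac hk\,\nu_i\,A_k(x)\ \le\ Ce^2\,\frac hk\,\nu_i\,\mathbb E A_k(x-\xi).$$
The last step uses $\mathbb E A_k(x-\xi)\ge A_k(x)\,\mathbb E e^{-2|\xi|}\ge e^{-2}A_k(x)$.

Since $\nu_i\le t\le6hk$, we have $\eta\ge C_0h^2\nu_i/(2t)\ge C_0h\nu_i/(12k)$. For $C_0$ large enough, the difference above is therefore at most $\eta\,\mathbb E f_k'(x-\xi)+\zeta\eta$. Concavity gives $f_k(y)-\eta f_k'(y)\ge f_k(y-\eta)$, which completes the proof. ∎

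**Step 4: Upper bound for every dynamic policy.** For a set $\mathcal S$, let $t=\nu(\mathcal S)+3h$ and define the concave nondecreasing function
$$\bar v_{\mathcal S}(x)=F_t\big(x-\mu(\mathcal S)+\delta(t)\big)+\zeta\delta(t),\qquad x\in\mathbb R.$$
We show by induction on $|\mathcal S|$ that $v_{\mathcal S}\le\bar v_{\mathcal S}$ on $[0,\infty)$. We use the bound
$$\mathbb E(\sqrt w\,G-3h)^+\le\sqrt{3h}\,\phi(\sqrt{3h})\le3h\zeta\qquad(0\le w\le3h). \tag{18}$$

We first check that $\bar v_{\mathcal S}(-1)\ge0$. With $k=k(t)$, we have $k\ge1$ and $\tau_k\ge t-3h=\nu(\mathcal S)$. Hence $m_k-1-\mu(\mathcal S)\ge0$ by (12). Since $f_k(y)\ge-y^-$, (18) gives
$$\bar v_{\mathcal S}(-1)\ \ge\ \mathbb E f_k\big(3h-\sqrt{t-\tau_k}\,G\big)+3h\zeta\ \ge\ 0.$$
For each $d\in(0,1]$, the concave function $z\mapsto\bar v_{\mathcal S}(z-d)$ is thus nonnegative at $z=0$. Therefore
$$z\mapsto\bar v_{\mathcal S}(z-d)/z\ \text{ is nonincreasing on }(0,\infty). \tag{19}$$

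**Base Case.** By (17) applied from $t=0$, and by (18),
$$\bar v_\emptyset(0)\ \ge\ \mathbb E f_0\big(1+3h-\sqrt{3h}\,G\big)+3h\zeta\ \ge\ 1.$$

**Step Case.** The claim at $x=0$ follows from $\bar v_{\mathcal S}(-1)\ge0$. For $x>0$, the recursion (4), the induction hypothesis and (19) give
$$v_{\mathcal S}(x)\le\max_{i\in\mathcal S}\ \mathbb E\,\bar v_{\mathcal S\setminus\{i\}}(x-D_i).$$
Fix $i$. Let $t=\nu(\mathcal S\setminus\{i\})+3h$ and $s=x-\mu(\mathcal S)+\delta(t)$, and let $\eta$ be as in Lemma 4. That lemma and (17) give
$$\begin{aligned}\mathbb E\,\bar v_{\mathcal S\setminus\{i\}}(x-D_i)&=\mathbb E F_t\big(s-(D_i-\mu_i)\big)+\zeta\delta(t)\\&\le\mathbb E F_t\big(s+\eta-\sqrt{\nu_i}\,G\big)+\zeta\delta(t+\nu_i)\ \le\ \bar v_{\mathcal S}(x).\end{aligned}$$

**Step 5: Lower bound for the VMR route.** We show by backward induction on $n\le n_1$ that, with $t_n=\nu(\mathcal T_n)$,
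$$u_n(x)\ \ge\ F_{t_n}\big(x-\mu(\mathcal T_n)-\delta(t_n)\big)-\zeta\delta(t_n)\qquad\text{for all real }x. \tag{20}$$

**Base Case.** At $n=n_1$, the right side is at most $f_1(x-2h)-\zeta$, because $\delta(t_n)\ge2h+1$. This is negative if $x<2h$. Otherwise
$$f_1(x-2h)\le1\wedge\frac{x-2h}{m_1}\le1\wedge\frac x{m_1+2h},$$
and (11) applies.

**Step Case.** By (10), the induction hypothesis and Lemma 4,
$$u_n(x)\ \ge\ \mathbb E F_{t_{n+1}}\big(x-\mu(\mathcal T_n)-\delta(t_n)-\sqrt{\nu_n}\,G\big)-\zeta\delta(t_n).$$
All nodes numbered at most $n_1$ have positive variance. So if $n$ is not one of the indices $n_k$, then $k(t_n)=k(t_{n+1})$, and the equality case of (17) gives (20).

If $n=n_k$, put $e=\delta(t_n)-1\ge0$. The last display then reads
$$u_n(x)\ge g_k(x-e)-\zeta\delta(t_n),$$
and (20) asks for the same bound with $f_k$ in place of $g_k$. For $x\ge\rho_k+e$ the two agree by (13). For $x<e$ we have $f_k(x-e)<0\le u_n(x)$. For $e\le x<\rho_k+e$, (10) and (13) give
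$$u_n(x)\ \ge\ \frac{x}{\rho_k+e}\big(p_k\rho_k-\zeta\delta(t_n)\big)\ \ge\ p_k(x-e)-\zeta\delta(t_n)\ =\ f_k(x-e)-\zeta\delta(t_n).$$

**Step 6: Conclusion.** Let $\delta^*=\delta(V+3h)$. Since $V\le L$, we have $\delta^*\le C\log^3L$. Also $m_K=L+1$, and Jensen's inequality gives $F_{V+3h}(s)\le f_K(m_K+s)$. Steps 4 and 5 therefore yield
$$f_K(c+1-\delta^*)-\zeta\delta^*\ \le\ W_0^{\rm VMR}(c)\ \le\ W_0^*(c)\ \le\ f_K(c+1+\delta^*)+\zeta\delta^*.$$
The function $f_K$ is $(1/L)$-Lipschitz, so the gap is at most $4\delta^*/L$. ∎

### C.2. Proof of Theorem 4

Call one minus the minimum fill rate the *shortfall*. In both parts the capacity equals the total mean demand, and $n\to\infty$.

*(a)* Take $n$ large nodes with demand uniform on $\{1/2,1\}$, and $50n^2$ small nodes with demand uniform on $\{1/(2n),3/(2n)\}$. Then $\bar d=1$ and $c=L=50n+3n/4$. The two CVs are $1/3$ and $1/2$, so the decreasing-CV route visits all small nodes first.

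The total large demand $Q$ has mean $3n/4$ and standard deviation $\sqrt n/4$. By Hoeffding's inequality, the total small demand is within $n^{1/4}$ of $50n$, except with probability at most $2e^{-\sqrt n/25}$.

Consider first serving the large nodes in full, and then serving the small nodes at the constant rate $1\wedge(c-Q)/(50n+n^{1/4})$ while capacity lasts. Since $\mathbb E(Q-3n/4)^+\le\sqrt n/8$, the expected shortfall is at most
$$\frac{\sqrt n/8+n^{1/4}}{50n}+2e^{-\sqrt n/25}=\frac{1+o(1)}{400\sqrt n}.$$

Now take any policy on the decreasing-CV route. Condition on a history of the small nodes with total demand at least $50n-n^{1/4}$, and let $b$ be the minimum fill rate so far.

**Case I: $1-b\ge1/(200\sqrt n)$.** The shortfall is already at least $1/(200\sqrt n)$.

**Case II: $1-b<1/(200\sqrt n)$.** The remaining capacity is at most $3n/4+\sqrt n/4+n^{1/4}$. By the central limit theorem, $Q\ge3n/4+\sqrt n/2$ with probability tending to $\bar\Phi(2)>1/50$. On that event the shortfall is at least $(\sqrt n/4-n^{1/4})/n$, because $Q\le n$. For large $n$, the conditional expected shortfall is again at least $1/(200\sqrt n)$.

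The gap is therefore at least $(1-o(1))/(400\sqrt n)$, which is of order $1/\sqrt L$.

*(b)* Let $\varepsilon=1/(n\log n)$. Present the rule with $2n$ nodes, each of mean $2$ and variance $\varepsilon(1-\varepsilon)$, with $\bar d=3$ and $c=4n$. Then $L=4n/3$. Let the $I_i$ be independent Bernoulli variables with parameter $\varepsilon$. Give the first $n$ nodes of the chosen route the demands $2+\varepsilon-I_i$, and the last $n$ the demands $2-\varepsilon+I_i$.

On the reversed route, serve the second group in full. This leaves capacity $n(2+\varepsilon)-J$, where $J$ is the sum of that group's indicators. The constant rate $1-J/(n(2+\varepsilon))$ is then feasible for the other group. The expected shortfall is at most $\varepsilon/2=o(1/n)$.

On the chosen route it suffices to consider the deterministic optimal policy (7). On the path where all $I_i=0$, total demand equals $c$.

**Case I: the shortfall on this path is at least $1/(8n)$.** The expected shortfall is then at least $(1-2n\varepsilon)/(8n)$.

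**Case II: it is below $1/(8n)$.** The total unmet demand on this path is then below $1/2$. For $1\le j\le n$, consider the path on which only the $j$-th node from the end has $I_i=1$. The policy acts identically before that node. On arrival there, the remaining demand is at most $3j$ and exceeds the remaining capacity by at least $1/2$. The shortfall is thus at least $1/(6j)$.

Each of these paths has probability at least $\varepsilon(1-2n\varepsilon)$. The expected shortfall is therefore at least
$$(1-2n\varepsilon)\,\frac\varepsilon6\sum_{j=1}^n\frac1j\ \ge\ \frac{1-2n\varepsilon}{6n}.$$

Since $n\varepsilon\to0$, the gap in both cases is at least $(1-o(1))/(8n)$, which is of order $1/L$. ∎
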